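# Causal Averaging Creates a Scaling Law: Mittag-Leffler Learning Curves for a Wide Transformer Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel theories of scaling laws usually obtain a power law in training time by assuming one in the data. We show that causal averaging and the ReLU together produce one from independent isotropic tokens. We study the infinite-width limit of the transformer block of Yang (2025), trained by gradient flow on $n$ sequences of length $L$ in dimension $d\to\infty$. A harmonic target of degree $q$ lies in one eigenspace of the kernel, so the population flow learns it exponentially fast. When $d^q/\sqrt L\ll n\le d^{q-\delta}$ and $L\le d^{2-\delta}$, its noiseless test risk instead converges to $E_{1/3}(-(T/T_0)^{1/3})^2$, with an explicit time scale $T_0$. This Mittag-Leffler curve starts as a stretched exponential and ends as the power law $T^{-2/3}$.

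We also determine the cost of label noise and the risk at which training ends. For every polynomial context length, the threshold for learning degree $q$ is $n\min(\sqrt L,d)=d^{q+o(1)}$.

## 1 Introduction

The loss of a language model falls as a power of the resources spent on it [KMH+20]. Yang [Yan25] approaches this law through the tangent kernel of a causal transformer. That work unfolds $n$ sequences into $nL$ prefixes and bounds the training error by an exponential, whose rate is the smallest eigenvalue of their Gram matrix. A power law enters afterwards, through the growth of the dataset.

The attention logits in that model are divided by the square root of the width. A wide block therefore sees each prefix only through its mean. Successive means trace a random walk, which has structure at every scale even when the tokens have none. This leads to a question:

> *Does causal averaging change the shape of the learning curve, and can it create a scaling law that is absent from the data?*

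We answer it for one infinitely wide block.

- We reduce the dynamics to one explicit function $\mathcal V(T)$, which measures what a sequence has contributed by time $T$. It grows like $T^{1/3}$, up to a logarithm, and saturates at order $\sqrt L$. (See Section 4)
- We derive the limiting learning curve with exact constants, including the noise term and the final risk. Its exponent $-2/3$ does not depend on the degree of the target. (See Section 5.1)
- We prove that context beyond $L\approx d^2$ no longer improves the sample exponent, and we locate the noise level at which learning fails. (See Section 5.2)

The mechanism is as follows. In the variable $\log\ell$, a polynomial of the normalized prefix mean has frequency spectrum $\omega^{-2}$. The kink of the ReLU gives the kernel the heavier spectrum $\omega^{-3/2}$. The model can thus memorize a fast fluctuation more cheaply than it can explain it, and frequency $\omega$ counts as only $\omega^{-1/2}$ of a sample. Time $T$ resolves frequencies up to a multiple of $T^{2/3}$, and their contributions sum to a multiple of $T^{1/3}$.

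## 2 Related Work

**Scaling Laws.** Solvable linear and random-feature models inherit their exponents from a power-law spectrum [BAP24, PPXP24]. Liu et al. [LLPG26] obtain a one-third exponent without such a spectrum, from softmax and cross-entropy on peaked distributions. Our loss is quadratic, and the mechanism is different. For causal transformers, Cao, Gao and Yin [CGY26] prove two-sided risk bounds in model and sample size, with exponents set by Markov–Zipf data. Chowdhury [Cho26] uses uniform causal attention to explain position bias.

**High-Dimensional Kernel Regression.** For independent inputs, degree $q$ is learned at about $d^q$ samples, and higher degrees act as a ridge [GMMM21]. We borrow that decomposition. The transition is computed in [Mis22], and the staircase followed by gradient flow in [GMY22].

**Dependent Samples.** Sharp asymptotics are known for linear ridge regression with correlated rows [AZP24, MH24]. For the stationary processes considered in [AZP24], correlations leave the scaling exponents in the sample size unchanged. Zhang et al. [ZSZ+25] bound the kernel risk for grouped samples. These results do not cover a nonsmooth kernel on inputs whose neighboring correlations tend to one. To our knowledge, both the time law and the threshold proved here are new.

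**Tools.** The dependence of regression estimates on the relative roughness of covariate and noise is known in spatial statistics [BW24]. Our proofs adapt local Toeplitz approximation [KMS53], Faber–Schauder expansions [CKR93] and Whitney's extension construction [Whi34]. The limiting resolvent is the Cole–Cole relaxation law; see [Mai14].

## 3 Preliminary

### 3.1 Basic Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Hilbert–Schmidt norms. The mean-square norm on the unit sphere is $\|\cdot\|_2$. Entrywise powers are $G^{\odot r}$. For matrices, $A=(1\pm\eta)B$ means $(1-\eta)B\preceq A\preceq(1+\eta)B$.

All limits are taken as $d\to\infty$. Constants may depend on fixed exponents and degrees, and $\tilde O$ hides powers of $\log d$. A quantity is *negligible* if it is smaller than every fixed power of $1/d$. An event is *overwhelming* if its complement has negligible probability.

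### 3.2 Setups

**Data Distribution.** The tokens $X_{i,\ell}$, for $i\in[n]$ and $\ell\in[L]$, are independent and uniform on the unit sphere of $\mathbb R^d$. Put
$$S_{i,\ell}=\sum_{t\le\ell}X_{i,t},\qquad o_{i,\ell}=S_{i,\ell}/\ell,\qquad u_{i,\ell}=S_{i,\ell}/|S_{i,\ell}|.$$

**Model Function.** Up to scale factors, the block of [Yan25] is
$$X\mapsto X+m^{-1/2}\,\mathrm{ReLU}\big(\mathrm{Softmax}(m^{-1/2}X\mathsf UX^\top+\mathsf{Mask})X\mathsf W\big)\mathsf A,$$
with standard Gaussian $\mathsf U,\mathsf W$ and random signs $\mathsf A$. As $m\to\infty$, attention outputs the prefix mean. The tangent kernel [JGH18] of each output coordinate tends to $|o|^\gamma|o'|^\gamma k(\langle u,u'\rangle)$ with $\gamma=1$, where
$$k(t)=\frac{2t(\pi-\arccos t)+\sqrt{1-t^2}}{2\pi}=\sum_r a_rt^r.$$
We also treat $\gamma=0$, which corresponds to normalizing the attention output. This limiting kernel is our model throughout.

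The coefficients $a_r$ sum to one and are positive exactly on $\mathcal I=\{0,1,2,4,6,\dots\}$. We have $a_1=1/2$, and $a_r\sim(2\pi^3)^{-1/2}r^{-3/2}$ along even $r$. The reproducing kernel Hilbert space of $k$ is $\mathcal H=\bigoplus_{r\in\mathcal I}V_r$, where $V_r$ is the space of spherical harmonics of degree $r$. Let $\Pi_r$ project onto $V_r$, and let $N_r=\dim V_r\sim d^r/r!$.

**Labels and Training.** After removing the residual term, the labels of one coordinate are
$$y_{i,\ell}=|o_{i,\ell}|^\gamma f^*(u_{i,\ell})+\Xi_{i,\ell}.$$
The noise is independent and centered, with variance $\xi^2$. The target is $f^*=\sum_pf_p^*$ with $f_p^*\in V_p$ and $\|f^*\|_2\le1$, where $p$ ranges over a fixed finite subset of $\mathcal I\setminus\{0\}$.

Starting from zero, $f_T$ follows gradient flow in $\mathcal H$ on $\frac12\sum_{i,\ell}(|o_{i,\ell}|^\gamma f(u_{i,\ell})-y_{i,\ell})^2$. We study
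$$\mathcal R(T)=\mathbb E\|f_T-f^*\|_2^2.$$
For this coordinate, the expected excess risk of [Yan25] is $\mathcal R(T)\sum_{\ell\le L}\ell^{-\gamma}$.

**Assumption 3.1.** For a fixed $\delta>0$, we have $d^\delta\le n\le d^{1/\delta}$ and $d^\delta\le L\le d^{2-\delta}$.

## 4 Learning Dynamics under Causal Averaging

Let $\Phi:\mathcal H\to\mathbb R^{nL}$ evaluate a function at the points $u_{i,\ell}$. Put $\Omega=\mathrm{diag}(|o_{i,\ell}|^{2\gamma})$ and $H=\Phi^*\Omega\Phi$. Then
$$f_T-f^*=-e^{-TH}f^*+\frac{1-e^{-TH}}{H}\,\Phi^*\Omega^{1/2}\Xi.\tag{1}$$
We analyze (1) through $R_T=(1+TH)^{-1}$. Its limit $R_\infty$ is the projection onto $\ker\Phi$.

**Definition 4.1 (Value of a sequence).** Let $Z(\theta)=(8\pi)^{-1/2}\sum_{h\in\mathbb Z}|\theta+2\pi h|^{-3/2}$. For $T\in(0,\infty]$, set
$$\phi_\ell(\theta)=\frac1{4\sin^2(\theta/2)\,\big(\sqrt\ell\,Z(\theta)+\ell^{1+\gamma}/T\big)},\qquad \mathcal V(T)=\sum_{\ell=1}^L\frac1\pi\int_0^\pi\phi_\ell(\theta)\,d\theta.$$

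**Lemma 4.2 (Growth of the value).** Let $c_1=8\pi^{1/3}/(3\sqrt3)$ and $c_*=\frac1{2\pi}\int_0^\pi\frac{d\theta}{\sin^2(\theta/2)Z(\theta)}\approx9.6$. As $L\to\infty$,
$$\mathcal V(T)\sim\begin{cases}c_1T^{1/3}\log(L/T^{2/3})&\text{if }\gamma=1\text{ and }1\le T=o(L^{3/2}),\\ 3c_1(LT)^{1/3}&\text{if }\gamma=0\text{ and }T=o(L^{1/2}),\\ c_*\sqrt L&\text{if }T=\infty.\end{cases}$$

**Lemma 4.3 (Learning dynamics).** Let Assumption 3.1 hold, and suppose $\mathcal V(T)\ge d^{\delta/3}$. Put $\psi_r=ra_rn\mathcal V(T)/N_r$ for $r\ge1$, and $\psi_0=\infty$. For all fixed $p,r\in\mathcal I$,
$$\frac1{N_r}\,\mathbb E\Big\|\Pi_p\Big(R_T-\frac1{1+\psi_r}\Big)\Pi_r\Big\|_F^2\to0.$$
Moreover, with probability tending to one, the Gram matrix $\Omega^{1/2}\Phi\Phi^*\Omega^{1/2}$ has smallest eigenvalue $\lambda=\Theta(L^{-1/2-\gamma})$.

*Proof sketch.* On each sequence, the high-degree part of the kernel is close to a deterministic mixture of Markov covariance matrices. This mixture is badly conditioned, so we need a relative approximation, which we obtain scale by scale in Appendix B. Appendix C computes the information that the mixture lets through and proves Lemma 4.2. Appendix D combines the sequences.

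## 5 Scaling Law

### 5.1 Time Law and Data Law

Define the Mittag-Leffler relaxation function
$$\mathsf e(\tau)=E_{1/3}(-\tau^{1/3})=\sum_{j\ge0}\frac{(-\tau^{1/3})^j}{\Gamma(1+j/3)}.$$
It is completely monotone, has Laplace transform $s^{-1}/(1+s^{-1/3})$, and satisfies $\mathsf e(\tau)\sim\tau^{-1/3}/\Gamma(2/3)$ as $\tau\to\infty$ [Mai14].

**Theorem 5.1 (Time law).** Let Assumption 3.1 hold, and fix $q\in\mathcal I\setminus\{0\}$. Suppose that $\mathcal V_0=N_q/(qa_qn)$ satisfies $d^\delta\le\mathcal V_0=o(\sqrt L)$. Put
$$T_0=\Big(\frac{\mathcal V_0}{c_1\log(L/\mathcal V_0^2)}\Big)^3\quad\text{if }\gamma=1,\qquad T_0=\frac1L\Big(\frac{\mathcal V_0}{3c_1}\Big)^3\quad\text{if }\gamma=0.$$
For every fixed $\tau>0$,
$$\mathcal R(\tau T_0)=\mathsf e(\tau)^2\|f_q^*\|_2^2+\sum_{p>q}\|f_p^*\|_2^2+a_q\xi^2T_0\int_0^\tau\big(\mathsf e(s)-\mathsf e(s+\tau)\big)\,ds+o(1+\xi^2T_0).$$

**Theorem 5.2 (Data law).** Under Assumption 3.1 and with $\xi=0$,
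$$\mathcal R(\infty)=\sum_p\frac{\|f_p^*\|_2^2}{\big(1+c_*pa_p\,n\sqrt L/N_p\big)^2}+o(1).$$

*Proof sketch.* By Lemmas 4.2 and 4.3, the operator $s/(s+T_0H)$ acts on degree $q$ as $1/(1+s^{-1/3})$. This identifies the limiting spectral measure, and hence both terms of (1). The data law is the case $T=\infty$. See Appendix E.

**Discussion.** For a noiseless target of degree $q$, the limiting curve has two stages. For small $\tau$ it agrees to first order with $\exp(-2\tau^{1/3}/\Gamma(4/3))$. For large $\tau$ it is asymptotic to $\tau^{-2/3}/\Gamma(2/3)^2$. One example is a linear target with $n=d^{1/2}$ and $L=d^{3/2}$.

Since $\lambda T_0\to0$, a bound of the form $e^{-\lambda T}$ is still $1-o(1)$ throughout both stages. The target is learned, along a power law, before that exponential bound begins to decay.

### 5.2 Where Scaling Fails

Theorem 5.2 suggests that longer sequences can always replace more sequences. The next result shows that this stops at $L\approx d^2$, so the exponent $2$ in Assumption 3.1 cannot be raised.

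**Theorem 5.3 (Threshold at every polynomial context length).** Let $n=d^{\alpha+o(1)}$ and $L=d^{\beta+o(1)}$ with $\alpha,\beta>0$. Let $f^*\in V_q$ have $\|f^*\|_2=1$.

- If $\alpha+\min(\beta/2,1)>q$ and $\xi=0$, then $\mathcal R(\infty)\to0$.
- If $\alpha+\min(\beta/2,1)<q$, then $\inf_T\mathcal R(T)\to1$ for every $\xi$.

*Proof sketch.* For long sequences, we glue the tangent maps of the target along each path. This gives an interpolant whose squared norm is only a fraction $\tilde O(nd/N_q)$ of that of the target. See Appendices E and F.

For example, $d^{0.9}$ noiseless sequences of length $d^{100}$ leave a quadratic harmonic unlearned. The data do determine it: each $u_{i,\ell}$ has a density given the past, so $N_q$ labels almost surely identify an element of $V_q$.

**Corollary 5.4 (Noise).** In the setting of Theorem 5.1, let $f^*\in V_q$ have $\|f^*\|_2=1$. Then $\inf_T\mathcal R(T)$ tends to $0$ if $\xi^2T_0\to0$, and to $1$ if $\xi^2T_0\to\infty$.

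Within this regime, the normalized block therefore has its threshold at $n(L/\xi^2)^{1/3}\asymp d^q$. The unnormalized block fails at any fixed positive noise level.

## 6 Conclusion

Causal averaging turns the exponential relaxation of a single kernel eigenspace into a Mittag-Leffler law of index $1/3$. It also limits the value of a sequence to about $\min(\sqrt L,d)$ samples. Our results concern the expected risk of one infinitely wide block, and the power law describes the curve obtained as $d\to\infty$. Deeper stacks and learned attention remain open.

## References

- [AZP24] Atanasov, Zavatone-Veth, Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.
- [BAP24] Bordelon, Atanasov, Pehlevan. A dynamical model of neural scaling laws. ICML, 2024.
- [BW24] Bolin, Wallin. Spatial confounding under infill asymptotics. Preprint, 2024.
- [CGY26] Cao, Gao, Yin. Two-sided excess-risk bounds and scaling properties for causal transformer pretraining. arXiv:2612.25899.
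- [Cho26] Chowdhury. Lost in the middle at birth. arXiv:2603.10123.
- [CKR93] Ciesielski, Kerkyacharian, Roynette. Quelques espaces fonctionnels associés à des processus gaussiens. Studia Math., 1993.
- [DX13] Dai, Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- [GMMM21] Ghorbani, Mei, Misiakiewicz, Montanari. Linearized two-layers neural networks in high dimension. arXiv:1904.12191.
- [GMY22] Ghosh, Mei, Yu. The three stages of learning dynamics in high-dimensional kernel methods. arXiv:2111.07167.
- [JGH18] Jacot, Gabriel, Hongler. Neural tangent kernel. NeurIPS, 2018.
- [KMH+20] Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.
- [KMS53] Kac, Murdock, Szegő. On the eigen-values of certain Hermitian forms. J. Rational Mech. Anal., 1953.
- [LLPG26] Liu, Liu, Pehlevan, Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685.
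- [Mai14] Mainardi. On some properties of the Mittag-Leffler function $E_\alpha(-t^\alpha)$. Discrete Contin. Dyn. Syst. B, 2014.
- [MH24] Moniri, Hassani. Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702.
- [Mis22] Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime. arXiv:2204.10425.
- [PPXP24] Paquette, Paquette, Xiao, Pennington. 4+3 phases of compute-optimal neural scaling laws. NeurIPS, 2024.
- [Ver18] Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [Whi34] Whitney. Analytic extensions of differentiable functions defined in closed sets. Trans. AMS, 1934.
- [Yan25] Yang. Unifying learning dynamics and generalization in transformers scaling law. arXiv:2512.22088.
- [ZSZ+25] Zhang, Shi, Zhang, Liang, Zou. Kernel regression in structured non-IID settings. arXiv:2510.15363.

# Appendix

## A Technical Preliminary

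### A.1 Spherical Harmonics

We use the following standard facts [DX13, GMMM21].

- A self-adjoint operator that commutes with rotations is scalar on each $V_r$.
- The Gegenbauer polynomials $P_r$, normalized by $P_r(1)=1$, define positive semidefinite kernels. They are orthogonal with squared norm $1/N_r$, and $N_r$ increases with $r$.
- Each $t^s$ is a convex combination of $P_0,\dots,P_s$. For fixed $r$, the coefficients of $P_r(t)-t^r$ are $O(1/d)$.
- If $v$ is a uniform unit vector orthogonal to $u$, then
$$\mathbb E\,P_r(\langle u',u\cos\theta+v\sin\theta\rangle)=P_r(\langle u',u\rangle)\,P_r(\cos\theta).\tag{2}$$

Write $k=\sum_rb_rP_r$. Then $\sum_rb_r=1$ and $b_r\ge(1-o(1))a_r$ for fixed $r$, so $\sum_r|b_r-a_r|\to0$. Also $b_0=\mathbb E\,k(\langle u,u'\rangle)=a_0+O(1/d)$. On $V_r$ we have $\|f\|_2^2=(b_r/N_r)\|f\|_{\mathcal H}^2$.

### A.2 Geometry of the Prefix Means

Let $n$ and $L$ be at most polynomial in $d$, and put $\epsilon=d^{-1/2}\log d$. We omit the sequence index. For an interval $I$, let $S_I$ be the sum of its tokens. The following statements hold simultaneously with overwhelming probability.

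- **(G1)** For all intervals, $\big|\langle S_I,S_{I'}\rangle-|I\cap I'|\big|\le C\epsilon\sqrt{|I||I'|}$.
- **(G2)** For any $g$ consecutive intervals of equal length, the Gram matrix of the vectors $S_I/\sqrt{|I|}$ has norm at most $C(1+g/d)$.
- **(G3)** Directions from different sequences have inner product at most $\epsilon$ in absolute value.

To see this, note that $|S_t|^2-t$ is a martingale with conditionally sub-Gaussian increments of variance proxy $4|S_{t-1}|^2/d$. Stop it when $|S_t|^2>2|I|$. Azuma's inequality then gives $|S_I|^2=(1\pm\epsilon)|I|$ outside probability $2e^{-d\epsilon^2/16}$. Sums over disjoint intervals have independent uniform directions. This gives (G1) and (G3), and gives (G2) by the singular value bound for independent isotropic sub-Gaussian rows [Ver18, Theorem 4.6.1].

For one sequence, define
$$G_{st}=\langle u_s,u_t\rangle,\qquad \bar G_{st}=e^{-|\log(s/t)|/2},\qquad \bar G_r=\bar G^{\odot r},\qquad \varrho(s,t)=\min(1,|\log(s/t)|).$$
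Thus $\bar G$ is the value of $G$ for orthonormal tokens. By (G1), $G_{st}=\bar G_{st}+O(\epsilon)$. For $s<t$,
$$1-G_{st}^2=\frac{|S_t-S_s|^2-\langle u_s,S_t-S_s\rangle^2}{|S_t|^2}=(1+O(\epsilon))(1-s/t).$$
Hence
$$1-G_{st}=(1+O(\epsilon))(1-\bar G_{st})\asymp\varrho(s,t).\tag{3}$$
The mean value theorem now gives, uniformly in $r\ge1$,
$$|G_{st}|^r\le e^{-cr\varrho(s,t)},\qquad |G_{st}^r-\bar G_{st}^r|\le C\epsilon\,e^{-cr\varrho(s,t)}.\tag{4}$$

### A.3 Markov Covariance Matrices

For gaps $x_1,\dots,x_{L-1}\in(0,\infty]$, let $\Sigma(x)$ be the symmetric matrix with entries $\exp(-\sum_{s\le\ell<t}x_\ell)$ for $s\le t$. Factoring the density of the corresponding Gaussian Markov chain gives
$$y^\top\Sigma(x)^{-1}y=\frac{y_1^2+y_L^2}2+\frac14\sum_{\ell<L}\Big[\coth\frac{x_\ell}2\,(y_{\ell+1}-y_\ell)^2+\tanh\frac{x_\ell}2\,(y_{\ell+1}+y_\ell)^2\Big].\tag{5}$$
Concavity of $\tanh$ yields a comparison principle:
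$$\Lambda^{-1}\le x'_\ell/x_\ell\le\Lambda\ \text{ for all }\ell\quad\Longrightarrow\quad\Lambda^{-1}\Sigma(x)\preceq\Sigma(x')\preceq\Lambda\Sigma(x).\tag{6}$$

The matrix $\bar G_r$ has gaps $\frac r2\log(1+1/\ell)$. Fix an integer $Q$, and put
$$\bar K=\sum_{r>Q}a_r\bar G_r,\qquad D=\mathrm{diag}(\ell^\gamma),\qquad M=\bar K+D/T.$$
Summing (6) over $r\in[(Q+1)j,\,2(Q+1)j]$ gives the first inequality below. The other two follow from it and (5), with $j=L$ and $j=1$:
$$\bar K\succeq cj^{-1/2}\bar G_j\ \ (j\ge1),\qquad \bar K\succeq cL^{-1/2}\,\mathrm{Id},\qquad \mathbf 1\mathbf 1^\top\preceq C\log L\cdot\bar K.\tag{7}$$

## B Kernel Perturbation on One Sequence

Let $k_{\le Q}=\sum_{r\le Q}b_rP_r$ and $k_{>Q}=k-k_{\le Q}$. We apply these functions entrywise.

**Lemma B.1.** Under Assumption 3.1, with overwhelming probability,
$$k_{>Q}(G)=(1\pm o(1))\bar K,\qquad \pm\Big(k_{\le Q}(G)-\sum_{r\le Q}a_r\bar G_r\Big)\preceq o(1)\bar K.$$

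*Proof.* These inequalities pass to principal submatrices. We may therefore append tokens and assume that $L$ is a power of two.

**Step 1: A multiscale norm.** For powers of two $j,h\ge1$ with $2jh\le L$, let $\nabla_{j,h}\,y=(y_{(i+1)h}-y_{ih})_{j\le i<2j}$. Let $\mathcal D$ stack the blocks $j^{1/4}\nabla_{j,h}$ and the row $y\mapsto y_1$, to which we assign $j=1$. There are $O(\log^2L)$ blocks. We claim that
$$\bar K^{-1}\preceq\tilde O(1)\,\mathcal D^\top\mathcal D.\tag{8}$$

Write $y=y^0+\sum_{j\ge2,h}y^{j,h}$. Here $y^0$ interpolates $y$ linearly between the powers of two. The vector $y^{j,h}$ is supported on $[jh,2jh]$, where it is the difference of the linear interpolants with meshes $h$ and $2h$.

By (5), $y^{0\top}\bar G_1^{-1}y^0\le C\sum_iy_{2^i}^2=\tilde O(|\mathcal Dy|^2)$. Each $y^{j,h}$ is a sum of disjoint hats of width $2h$, whose heights are half-differences of entries of $\nabla_{j,h}\,y$. The gaps of $\bar G_j$ on its support have order $1/h$. So (5) gives $(y^{j,h})^\top\bar G_j^{-1}y^{j,h}\le C|\nabla_{j,h}\,y|^2$. Now (7) and the triangle inequality prove (8).

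**Step 2: Increments of tensor powers.** We claim that, uniformly in $r,j,h$,
$$\|\nabla_{j,h}\,G^{\odot r}\,\nabla_{j,h}^\top\|=\tilde O\big(\min(1,r/j)+1/d\big).\tag{9}$$
The proof uses only (G1) and (G2), so it also applies to $\bar G_r$. For every $s$,
$$\sum_{i=j}^{2j}e^{-cr\varrho(s,ih)}\le C(1+j/r).\tag{10}$$
Together with (4), this row-sum bound proves (9) when $j\le r$.

For $j>r$, let $g=\min(j,\lceil(j/r)\log^2d\rceil)$. By (4), entries more than $g$ places from the diagonal are negligible. The matrix is positive semidefinite, so it suffices to bound its restriction to any $g$ consecutive indices.

For such indices and $\sigma\in[0,1]$, put
$$z_i=(S_{(i+1)h}-S_{ih})/\sqrt h,\qquad p_i=S_{ih}/\sqrt h+\sigma z_i,\qquad v_i=p_i/|p_i|.$$
The matrix in (9) is the Gram matrix of the vectors $\int_0^1\partial_\sigma v_i^{\otimes r}\,d\sigma$. By the triangle inequality, we may fix $\sigma$.

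We have $\dot v_i=(z_i-\langle z_i,v_i\rangle v_i)/|p_i|$. From (G1),
$$|p_i|^2\asymp j,\quad |\langle z_i,v_i\rangle|\le C(\epsilon+j^{-1/2}),\quad |p_{i'}-p_i|\le C\sqrt g,\quad |\langle z_i,p_{i'}-p_i\rangle|\le C(1+\epsilon\sqrt g).$$
By (G2), the Gram matrix of the $\dot v_i$ therefore has norm at most $C(1+g\epsilon^2)/j$. Since $\dot v_i\perp p_i$, we also get $|\langle\dot v_i,v_{i'}\rangle|\le C(1+\epsilon\sqrt g)/j$.

The Gram matrix of the vectors $\partial_\sigma v_i^{\otimes r}$ has entries
$$r\langle v_i,v_{i'}\rangle^{r-1}\langle\dot v_i,\dot v_{i'}\rangle+r(r-1)\langle v_i,v_{i'}\rangle^{r-2}\langle\dot v_i,v_{i'}\rangle\langle v_i,\dot v_{i'}\rangle.$$
Entrywise multiplication by a correlation matrix does not increase the operator norm, which bounds the first term. Row sums bound the second. The total is
$$C\big(r/j+r^2g/j^2\big)(1+g\epsilon^2)=\tilde O(r/j+1/d),$$
which proves (9).

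**Step 3: One degree.** Consider the blocks of $r^{-1/2}\mathcal D(G^{\odot r}-\bar G_r)\mathcal D^\top$, with scales $j$ and $j'$.

If both scales lie in $[rd^{-1/4},rd^{1/4}]$, then (4), (10) and the Schur test bound the block by $C\epsilon d^{3/8}=\tilde O(d^{-1/8})$.

Otherwise, treat $G^{\odot r}$ and $\bar G_r$ separately. By (9), their diagonal blocks at scale $j$ have norm
$$\tilde O\big(\min(j/r,r/j)^{1/2}+\sqrt L/d\big).$$
This is always $\tilde O(1)$, and it is $\tilde O(d^{-1/8}+d^{-\delta/2})$ for at least one of $j,j'$. Cauchy–Schwarz bounds the mixed block by the geometric mean.

By (8), there is thus a $c>0$ such that
$$\pm(G^{\odot r}-\bar G_r)\preceq d^{-c}\sqrt r\,\bar K\qquad\text{for all }r\ge1.$$

**Step 4: Summing the degrees.** By (7), the same difference is also bounded by $CL^{3/2}\bar K$. Use this bound for $r>d^8$. Since $a_r\le Cr^{-3/2}$,
$$\pm\big(k(G)-k(\bar G)\big)\preceq C\big(d^{-c}\log d+L^{3/2}d^{-4}\big)\bar K=o(1)\bar K.$$
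The polynomial $k_{\le Q}$ has coefficients $a_r+o(1)$ and constant term $a_0+O(1/d)$. Step 3 and (7) therefore give the second claim of the lemma. Subtracting gives the first. ∎

## C The Value of a Sequence

**Lemma C.1.** Under the hypotheses of Lemma 4.3, for each fixed $q\ge1$,
$$\operatorname{tr}(M^{-1}\bar G_q)=(q+o(1))\mathcal V(T),\qquad \operatorname{tr}\big((M^{-1}\bar G_q)^2\big)=o(\mathcal V(T)).$$

*Proof.* Fix a small $\eta>0$.

**Step 1: Freezing the coefficients.** Partition $[L]$ into $O_\eta(\log L)$ intervals $J\subset[\ell_J,(1+\eta)\ell_J]$, where $\ell_J=\min J$. In $\bar K$, replace $\bar G_r$ by $\mathrm{Id}$ for $r>L^2$. Round the remaining subscripts $r$ up to powers of $1+\eta$, keeping their weights $a_r$.

Inside each $J$, replace $D$ by $\ell_J^\gamma$, and replace the gaps of every $\bar G_r$, including $\bar G_q$, by $r/(2\ell_J)$. By (5) and (6), these changes multiply $M$ and $\bar G_q$ by $1\pm O(\eta)$.

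**Step 2: Closing the intervals.** In (5), delete the endpoint terms and the edges between intervals, and close each interval into a cycle. This alters $O_\eta(\log L)$ terms for each of $O_\eta(\log L)$ values of $r$. So both matrices change by rank $O_\eta(\log^2L)$.

They are now block circulant. A cycle with gap $x$ has covariance eigenvalues
$$\mathsf p_x(\theta)=\frac{\sinh x}{\cosh x-\cos\theta}=\sum_{h\in\mathbb Z}\frac{2x}{x^2+(\theta+2\pi h)^2},\qquad\theta\in\frac{2\pi}{|J|}\mathbb Z\cap(-\pi,\pi].$$
Up to factors $1\pm O(\eta)$, the new eigenvalues of $M^{-1}\bar G_q$ are therefore
$$\frac{\mathsf p_{q/2\ell}(\theta)}{\sum_{r>Q}a_r\,\mathsf p_{r/2\ell}(\theta)+\ell^\gamma/T},\qquad\ell=\ell_J.\tag{11}$$
The old and new eigenvalues are all $O(1)$, by the argument for (6). By min–max they interlace with a shift of $O_\eta(\log^2L)$. This step thus changes both traces by $O_\eta(\log^2L)=o(\mathcal V(T))$.

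**Step 3: The symbol.** As $\omega\to\infty$, a Riemann sum over even $r$ gives
$$\sum_{r>Q}\frac{a_r\,r}{r^2/4+\omega^2}\sim\frac1{2\sqrt{2\pi^3}}\int_0^\infty\frac{r^{-1/2}\,dr}{r^2/4+\omega^2}=\frac{\omega^{-3/2}}{\sqrt{8\pi}}.$$
So, uniformly as $\ell|\theta|\to\infty$, the sum in the denominator of (11) is asymptotic to $\ell^{-1/2}Z(\theta)$. The numerator is asymptotic to $q/(4\ell\sin^2(\theta/2))$. Hence (11) is asymptotic to $q\phi_\ell(\theta)$.

We have $\phi_\ell(\theta)\le C(\ell|\theta|)^{-1/2}$. Also, $\log\phi_\ell(\theta)$ is Lipschitz in $(\log\ell,\log|\theta|)$, uniformly in $T$. Discard a sufficiently large number $O_\eta(1)$ of the lowest frequencies in each interval. This costs $O_\eta(\log L)$, both in the traces and in Definition 4.1. The remaining eigenvalues are at most $\eta$, and they sum to $(1\pm O(\eta))\,q$ times the remaining integral. Letting $\eta\to0$ proves both claims. ∎

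*Proof of Lemma 4.2.* The case $T=\infty$ follows from $\sum_{\ell\le L}\ell^{-1/2}\sim2\sqrt L$.

For finite $T$, note that $4\sin^2(\theta/2)Z(\theta)$ has order $\sqrt\theta$ on $(0,\pi]$ and is asymptotic to $\sqrt{\theta/(8\pi)}$ at zero. Moreover,
$$\frac1\pi\int_0^\infty\frac{d\theta}{a\sqrt\theta+b\theta^2}=\frac4{3\sqrt3}\,a^{-2/3}b^{-1/3}.$$
So the $\ell$-th term of $\mathcal V(T)$ is always $O(\ell^{-1/2})$. It is asymptotic to $c_1T^{1/3}\ell^{-(2+\gamma)/3}$ when $\ell/\ell_T\to\infty$, where $\ell_T=T^{2/(1+2\gamma)}$. Summing these equivalents gives the stated expressions. The terms with $\ell=O(\ell_T)$ contribute $O(\sqrt{\ell_T})$, which is of lower order in both cases. ∎

## D Proof of Lemma 4.3

Choose a fixed $Q\ge\max(p,r)$ with $n^2L^3/N_{Q+1}\to0$. Put $\Pi=\sum_{s\le Q}\Pi_s$ and
$$B=\Phi(1-\Pi)\Phi^*+\Omega^{-1}/T.$$

**Step 1: Separating the sequences.** An entry of $B$ that joins two different sequences has mean square $\sum_{s>Q}b_s^2/N_s\le1/N_{Q+1}$. These entries together have Frobenius norm $o(L^{-1/2})$ in probability. Lemma B.1, (G1) and (7) then show that, with probability tending to one,
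$$B=(1\pm o(1))\,\mathrm{Id}_n\otimes M.\tag{12}$$

Taking $T=\infty$ in (12) gives $\lambda\ge cL^{-1/2-\gamma}$. For the matching upper bound, test with $\Omega^{-1/2}(e_L-e_{L-1})$ and use $1-k(G_{L-1,L})=O(L^{-1/2})$.

On the range of $\Pi$, the Woodbury identity gives $\Pi R_T\Pi=(1+\Pi\Phi^*B^{-1}\Phi\Pi)^{-1}$. Let $\Phi_i$ be evaluation on sequence $i$, and put
$$A=\sum_{i=1}^n\Pi\Phi_i^*M^{-1}\Phi_i\Pi.$$
By (12), $\|\Pi R_T\Pi-(1+A)^{-1}\|\to0$ in probability. Both operators are contractions, so it suffices to prove the lemma with $(1+A)^{-1}$ in place of $R_T$.

**Step 2: The mean.** Rotation invariance gives $\mathbb EA=\sum_{s\le Q}\psi'_s\Pi_s$, where
$$\psi'_s=\frac{nb_s}{N_s}\operatorname{tr}\big(M^{-1}\,\mathbb EP_s(G)\big).$$
Condition on all the numbers $\langle X_{\ell+1},u_\ell\rangle$. They determine the lengths $|S_\ell|$ and the cosines $G_{\ell,\ell+1}$. Given also the past, the part of $X_{\ell+1}$ orthogonal to $u_\ell$ still has a uniform direction. By (2), the conditional mean of $P_s(G_{tt'})$ is
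$$\prod_{t\le\ell<t'}P_s(G_{\ell,\ell+1}).$$

For $s\ge1$, we have $1-P_s(t)=(1+O(1/d))(1-t^s)$ on $[0,1]$. So by (3), with overwhelming probability this conditional mean is a matrix $\Sigma(x)$ whose gaps are $1+o(1)$ times those of $\bar G_s$. The exceptional event contributes negligibly, by (7). Now (6) and Lemma C.1 give $\psi'_s=(1+o(1))\psi_s$.

**Step 3: The variance.** Put
$$Y=M^{-1/2}k_{\le Q}(G)M^{-1/2}\succeq0,\qquad \bar Y=M^{-1/2}\Big(\sum_{s\le Q}a_s\bar G_s\Big)M^{-1/2}.$$
By Lemma B.1, $Y\preceq\bar Y+o(1)\,\mathrm{Id}$ with overwhelming probability. Multiplying by $Y$ and taking traces gives $\|Y\|_F^2\le\|\bar Y\|_F^2+o(1)\operatorname{tr}Y$.

Lemma C.1 and (7) give $\|\bar Y\|_F^2=o(\mathcal V(T))$, and Step 2 gives $\mathbb E\operatorname{tr}Y=O(\mathcal V(T))$. Since the sequences are independent,
$$\mathbb E\|A-\mathbb EA\|_F^2\le n\,\mathbb E\|Y\|_F^2=o(n\mathcal V(T)).$$

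**Step 4: Inversion.** We use the identity
$$\Big((1+A)^{-1}-\frac1{1+\psi'_r}\Big)\Pi_r=-\frac{(1+A)^{-1}(A-\mathbb EA)\Pi_r}{1+\psi'_r}.\tag{13}$$
For $r\ge1$, the expected squared Frobenius norm of (13), divided by $N_r$, is $o(\psi_r)/(1+\psi_r')^2=o(1)$. This proves the lemma for $r\ge1$.

For $r=0$, let $\mu=\operatorname{tr}D^{-1}$. Then $\mu T\ge\operatorname{tr}(M^{-1}\bar G_1)\ge1$. Cauchy–Schwarz against $D^{-1}\mathbf 1$ gives $\mathbf 1^\top M^{-1}\mathbf 1\ge\mu^2/(\mu^2+\mu/T)\ge1/2$, so $\psi'_0\ge cn$. Also, by (7),
$$\mathbb E\|(A-\mathbb EA)\Pi_0\|_F^2\le n\,\mathbb E\|Y\|^2=\tilde O(n).$$
Hence (13) has mean square $\tilde O(1/n)=o(1)$. ∎

## E Proofs of the Scaling Laws

By (1) and rotation invariance,
$$\mathcal R(T)=\sum_p\|f_p^*\|_2^2\sum_r\frac{b_r}{b_p}\,\frac{\mathbb E\|\Pi_pe^{-TH}\Pi_r\|_F^2}{N_r}+\xi^2\sum_r\frac{b_r}{N_r}\,\mathbb E\operatorname{tr}\Big(\Pi_r\frac{(1-e^{-TH})^2}H\Big).\tag{14}$$
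For a unit target in $V_q$, keeping only $r=q$ and applying Cauchy–Schwarz gives
$$\mathcal R(T)\ge\big(N_q^{-1}\,\mathbb E\operatorname{tr}(\Pi_qe^{-TH})\big)^2.\tag{15}$$
The right side of (15) is nonincreasing in $T$.

*Proof of Theorem 5.1.* Lemma 4.2 gives $\mathcal V(T_0/s)\sim s^{-1/3}\mathcal V_0$ for each fixed $s>0$. At time $T_0/s$, the number $\psi_r$ therefore tends to $\infty$ for $r<q$, to $s^{-1/3}$ for $r=q$, and to $0$ for $r>q$.

Define probability measures $\nu_r$ on $[0,\infty]$. For $r<q$ take the point mass at $\infty$, and for $r>q$ the point mass at $0$. Let $\nu_q$ be the measure with $\int e^{-\tau x}\,\nu_q(dx)=\mathsf e(\tau)$. Lemma 4.3 says that
$$N_r^{-1}\,\mathbb E\Big\|\Pi_p\Big(\zeta(T_0H)-\int\zeta\,d\nu_r\Big)\Pi_r\Big\|_F^2\to0\tag{16}$$
for $\zeta(x)=s/(s+x)$. By partial fractions and Stone–Weierstrass, these functions and the constants span a dense subspace of $C[0,\infty]$. So (16) holds for every $\zeta\in C[0,\infty]$.

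Apply (16) to $e^{-\tau x}$ and to
$$\frac{(1-e^{-\tau x})^2}x=\int_0^\tau\big(e^{-sx}-e^{-(s+\tau)x}\big)\,ds.$$
The second function vanishes at $0$ and at $\infty$. Both functions are bounded and $\sum_r|b_r-a_r|\to0$, so we may pass to the limit term by term in (14). This gives the stated formula. ∎

*Proof of Theorem 5.2.* Insert Lemmas 4.2 and 4.3 with $T=\infty$ into (14), and pass to the limit in the same way. ∎

*Proof of Corollary 5.4.* If $\xi^2T_0\to0$, take $\tau$ large in Theorem 5.1.

Suppose $\xi^2T_0\to\infty$, and fix $\tau>0$. For $T\le\tau T_0$, (15) and (16) give $\mathcal R(T)\ge\mathsf e(\tau)^2-o(1)$. For $T\ge\tau T_0$, the noise term of (14) diverges, because it is nondecreasing in $T$. Let $\tau\to0$, and note that $\mathcal R(0)=1$. ∎

*Proof of Theorem 5.3.* Since $R_\infty$ is a projection, $\|\Pi_qR_\infty\Pi_r\|_F^2\le\operatorname{tr}(\Pi_{\min(q,r)}R_\infty)$. For $\xi=0$, (14) therefore gives
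$$\mathcal R(\infty)\le b_q^{-1}\max_{r\le q}\,N_r^{-1}\,\mathbb E\operatorname{tr}(\Pi_rR_\infty).$$
Removing training points can only increase the right side. In the first case, truncate the sequences to length $\lceil d^{\beta'}\rceil$, where $0<\beta'<\min(\beta,2)$ and $\alpha+\beta'/2>q$. The right side then tends to zero by Lemma 4.3.

In the second case, by (15) it suffices to show that $\mathbb E\operatorname{tr}(\Pi_q(1-R_\infty))=o(N_q)$. This follows from Lemma 4.3 if $\beta<2$, and from Lemma F.1 if $\beta\ge2$. ∎

## F Saturation in Context Length

**Lemma F.1.** If $n$ and $L$ are at most polynomial in $d$, then $\mathbb E\operatorname{tr}(\Pi_q(1-R_\infty))=\tilde O(nd)$ for each fixed $q\in\mathcal I\setminus\{0\}$.

*Proof.* Let $f$ be a standard Gaussian element of $(V_q,\|\cdot\|_{\mathcal H})$, independent of the data. The quantity to bound is $\mathbb E\|(1-R_\infty)f\|_{\mathcal H}^2$. The function $(1-R_\infty)f$ is the interpolant of $f$ with least norm, and that norm is at most $\|f\|_{\mathcal H}$. It thus suffices to construct, with overwhelming probability, an interpolant of squared norm $\tilde O(nd)$. Steps 1–3 treat one sequence.

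**Step 1: Tangent maps.** Write $f(u)=\langle\Theta,u^{\otimes q}\rangle$ with $\Theta$ a symmetric Gaussian tensor. Its covariance is at most $C\,\mathrm{Id}$, because $Ct^q-b_qP_q(t)$ is a positive semidefinite kernel. Define $w_t\in\mathbb R^d$ by
$$\langle w_t,u\rangle=\big\langle\Theta,\ q\,u_t^{\otimes(q-1)}\otimes u-(q-1)\langle u_t,u\rangle\,u_t^{\otimes q}\big\rangle.$$
For unit $u$, the tensor on the right is Lipschitz in $u_t$ and lies within $C|u-u_t|^2$ of $u^{\otimes q}$. Gaussian tails and (3) give, with overwhelming probability,
$$|w_t|^2=\tilde O(d),\qquad|w_s-w_t|^2=\tilde O(d\,\varrho(s,t)),\qquad|\langle w_t,u_\ell\rangle-f(u_\ell)|=\tilde O(\varrho(t,\ell)).\tag{17}$$

**Step 2: Partitions of unity.** Let $c^{(r)}=\bar G_r^{-1}\mathbf 1$. By (5),
$$c_t^{(r)}=\tfrac12\big(\tanh(x_{t-1}/2)+\tanh(x_t/2)\big),$$
where $x_\ell$ are the gaps of $\bar G_r$ and $x_0=x_L=\infty$. These weights are nonnegative. Their sum over a set of $\varrho$-diameter $\Delta<1$ is at most $C(1+r\Delta)$.

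Let $j$ range over the powers of two from $j_0\asymp\log^3d$ to $j_1\asymp L\log^3d$, and put $\Delta_j=(\log^2d)/j$. Let $\mathcal A_j$ consist of the odd integers in $[j,2j)$ if $\log_2(j/j_0)$ is even, and of the even ones otherwise. Define
$$\chi_t^j(u)=\frac2j\sum_{r\in\mathcal A_j}c_t^{(r)}\langle u_t,u\rangle^r.$$
By (4), $\sum_t\chi_t^j(u_\ell)=1+O(\epsilon)$ and $\sum_t|\chi_t^j(u_\ell)|\le C$.

Fix a large integer $\kappa$. Choose an even polynomial $\Psi$ with $x\Psi(x)=1+O(|x-1|^\kappa)$ near $1$; a Taylor polynomial of $y^{-1/2}$, evaluated at $y=x^2$, will do. Put
$$\omega_t^j=\chi_t^j\cdot\Psi\Big(\sum_{s:\ \varrho(s,t)\le\Delta_j}\chi_s^j\Big).$$
If $\varrho(t,\ell)>\Delta_j/2$, then $\omega_t^j(u_\ell)$ is negligible. Otherwise the argument of $\Psi$ at $u_\ell$ differs negligibly from the full sum. Therefore
$$\sum_t\omega_t^j(u_\ell)=1+O(\epsilon^\kappa),\qquad\sum_t|\omega_t^j(u_\ell)|\le C.\tag{18}$$
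By (G3), $\omega_t^j$ is negligible on all other sequences.

**Step 3: Gluing.** Consider the polynomial
$$\sum_t\omega_t^{j_0}(u)\langle w_t,u\rangle+\sum_{j_0\le j<j_1}\ \sum_{s,t:\ \varrho(s,t)\le\Delta_j}\omega_s^{2j}(u)\,\omega_t^j(u)\,\langle w_s-w_t,u\rangle.\tag{19}$$
It is even, by the choice of parities, so it belongs to $\mathcal H$.

At $u_\ell$, dropping the restriction on $s,t$ has a negligible effect. By (18), the sum then telescopes to $\sum_t\omega_t^{j_1}(u_\ell)\langle w_t,u_\ell\rangle$, with error $\tilde O(\sqrt d\,\epsilon^\kappa)$. Only $t=\ell$ contributes, since $\Delta_{j_1}<1/L$.

Let $\hat f$ be the sum of (19) over all sequences. Then $\hat f-f=\tilde O(\sqrt d\,\epsilon^\kappa)$ at every training point.

**Step 4: The norm.** For symmetric tensors $\Theta_m$, the power series of $k$ gives
$$\Big\|\sum_m\langle\Theta_m,u^{\otimes m}\rangle\Big\|_{\mathcal H}^2\le\sum_m|\Theta_m|^2/a_m.\tag{20}$$
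Expand the level-$j$ term of (19) into monomials
$$\langle w_s-w_t,u\rangle\prod_{i<m}\langle u_{t_i},u\rangle.$$
Their degree $m$ is even and lies in $[j,Cj]$. All their indices are within $2\Delta_j$ of $t$.

Group the indices $t$ of each sequence into $\tilde O(j)$ consecutive cells of logarithmic length $\Delta_j$. For a given cell and degree $m$, the absolute coefficients sum to $\tilde O(1/j)$. Indeed, each of the boundedly many factors $\chi$ has total weight $\tilde O(1)$. Once the other exponents are chosen, $m$ fixes the exponent in $\chi_t^j$, which gains the factor $2/j$.

The inner product of two symmetrized monomials of degree $m$ is an average over matchings of their factors. There are two cases.

- The cells are in different sequences, or more than $5\Delta_j$ apart. Then every matching contributes negligibly, by (G3) or (4).
- The cells are close. The two vectors of the form $w_s-w_t$ are matched with probability $1/m$, which contributes $\tilde O(d/j^2)$ by (17). Otherwise each is matched with a nearby $u_{t'}$, which contributes $\tilde O(1/j^2)$, again by (17).

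There are $O(j)$ degrees and $\tilde O(nj)$ pairs of close cells, and $1/a_m=O(j^{3/2})$. By (20), level $j$ of $\hat f$ has squared norm
$$\tilde O\big(j\cdot nj\cdot j^{3/2}\cdot j^{-2}\cdot dj^{-2}\big)=\tilde O(nd\,j^{-1/2}).$$

The first sum in (19) has degree $\tilde O(1)$ and total coefficient $\tilde O(1)$ per sequence. Different sequences again have negligible inner products, so it contributes $\tilde O(nd)$. There are $O(\log d)$ levels, hence $\|\hat f\|_{\mathcal H}^2=\tilde O(nd)$.

**Step 5: Exact interpolation.** By (4) and (G3), the degree-$j_1$ term of $k$ alone gives $\Phi\Phi^*\succeq\frac12a_{j_1}\mathrm{Id}$. The residual of Step 3 can thus be interpolated by a function of squared norm $\tilde O(nL^{5/2}d\,\epsilon^{2\kappa})$. For large fixed $\kappa$ this is at most one. Adding that function to $\hat f$ completes the proof. ∎
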